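# THE NUMBER OF PLANE ROTATIONS NEEDED TO REVEAL THE SINGULAR SUBSPACES OF A MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank revealing QR factorization only permutes the columns of a matrix, while a URV decomposition also rotates them and can deliver better subspaces. We determine, within a factor of order $\log n$, how many plane rotations this improvement costs for a real matrix with $n$ columns. Let $\theta_k$ be the angle between the dominant right singular subspace of dimension $k$ and its URV estimate, and let $f\ge1$. To guarantee $\sec\theta_k\le f$ for all $k$ at once, order $n^2/f$ rotations are sufficient and order $n^2/(f\log n)$ are necessary, provided $f\le n/(300\log n)$. For one prescribed $k\le n/2$, order $kn/f^2$ are sufficient and order $kn/(f^2\log n)$ are necessary, provided $f^2\le n/(48\log(en/k))$. The lower bounds apply to every algorithm. The upper bounds are existence results whose constructions use the singular vectors. We also show, for $2\le f\le n/(300\log n)$, that the leading principal submatrices of a Haar orthogonal matrix all have inverses of norm at most $f$ with probability $\exp(-\Theta(n^2/f))$.

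## 1. Introduction

Regularized least squares, total least squares and subspace methods in signal processing all require the dominant singular subspaces of a matrix, often before the rank has been decided. The singular value decomposition (SVD) supplies them for every rank at once. Let $A\in\mathbb R^{m\times n}$ with $m\ge n\ge2$, and fix an SVD

$$A=\hat U\Sigma W^T,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\quad \sigma_1\ge\dots\ge\sigma_n. \tag{1}$$

A URV decomposition settles for a triangular middle factor:

$$A=URV^T,\qquad R=\begin{bmatrix}R_k&F_k\\0&G_k\end{bmatrix}. \tag{2}$$

Here $U$ has orthonormal columns, $V$ is orthogonal, and $R_k$ has order $k<n$. Every orthogonal $V$ gives such a decomposition through a QR factorization of $AV$.

In the rank revealing QR (RRQR) factorization of Chan [5], $V$ is a permutation. In Stewart's algorithm [21], it is a product of plane rotations. Fierro and Bunch [10] compared the two. They bounded the errors in the URV subspaces in terms of $\|F_k\|$ and showed that good singular vector estimates make these errors small. The corresponding RRQR bounds require a large gap in the singular values. Their comparison leads to a quantitative question: how many rotations must $V$ contain to reach a given subspace quality?

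A subscript $k$ on $U,\hat U,V$ or $W$ denotes the first $k$ columns, and $\mathcal R(\cdot)$ denotes the range. Let $\theta_k$ be the largest principal angle between $\mathcal R(V_k)$ and $\mathcal R(W_k)$, so that

$$\cos\theta_k=\sigma_{\min}(W_k^TV_k).$$

This is also the angle between the orthogonal complements, which is the nullspace error of [10]. Let $\phi_k$ be the corresponding angle between $\mathcal R(U_k)$ and $\mathcal R(\hat U_k)$. We recall in §2 that $\sec\theta_k$ controls both $\phi_k$ and the singular value estimates furnished by (2).

**Definition.** The *length* of an orthogonal matrix is the least number of plane rotations in a factorization of it into plane rotations and signed permutations. Let $N_k(n,f)$ be the least $N$ such that for every orthogonal $W$ some $V$ of length at most $N$ has $\sec\theta_k\le f$. Let $N_*(n,f)$ be defined in the same way, with one $V$ required to serve all $k<n$.

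Earlier work concerns the two ends of this scale.

- With no rotations, a suitable permutation gives $\sec\theta_k\le\sqrt{k(n-k)+1}$ at one rank [12]; see also [13, 15]. Goreinov, Tyrtyshnikov and Zamarashkin [12] conjectured that $\sqrt n$ is possible. Sengupta and Pautov [19] proved this for $k=2$.
- With $n(n-1)/2$ rotations one may take $V=W$. Frerix and Bruna [11] showed by counting that order $n^2/\log n$ rotations are needed to approximate a typical orthogonal matrix to a small fixed error.

A Haar random $V$ gives a factor of order $\sqrt{k(n-k)}$ at one rank [2, 8], and Urschel [23] studies the typical growth in Gaussian elimination after such a multiplication. One can also improve column selection by keeping more than $k$ columns [4]. In (2), however, the leading subspace must have dimension exactly $k$.

This paper has three objectives.

(i) We show that, for $1\le f\le n/(300\log n)$,

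$$\frac{n^2}{1000\,f\log n}<N_*(n,f)\le\frac{828\,n^2}{f}. \tag{3}$$

(ii) We show that, for $p=\min(k,n-k)$ and $1\le f^2\le n/(48\log(en/p))$,

$$\frac{k(n-k)}{168\,f^2\log n}<N_k(n,f)\le\frac{C\,k(n-k)}{f^2}. \tag{4}$$

The upper bound in (4) holds for all $1\le f\le\sqrt{pn}$. Thus the factor $\sqrt n$ can be reached at any one rank with $O(n)$ rotations, whereas for large $n$ reaching it at all ranks takes at least order $n^{3/2}/\log n$.

(iii) We replace the permutations by an arbitrary fixed list of orthogonal matrices. For $4\le f\le n/(300\log n)$, the shortest list that always contains a $V$ serving all ranks has $\exp(\Theta(n^2/f))$ members.

The main result is (3). We prove the lower bounds in §2 and the upper bounds in §3. In §4 we draw consequences for RRQR and prove (iii), and §5 lists what remains open.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ marks the pseudoinverse. The leading principal submatrix of $Q$ of order $k$ is $Q^{(k)}$, and $P_{\mathcal X}$ is the orthogonal projector onto $\mathcal X$. Logarithms are natural, and $C,C_0$ are absolute constants. No constant has been optimized.

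## 2. Lower Bounds

We first relate $\theta_k$ to the blocks of $R$. Estimates like those in part (a) are standard; compare [2, 8, 15].

**Lemma 2.1.** *Let $\sigma_k>0$, $\eta=\sigma_{k+1}/\sigma_k$ and $f\ge1$.*

*(a) If $\sec\theta_k\le f$, then*

$$\sigma_{\min}(R_k)\ge\frac{\sigma_k}{f},\qquad \|G_k\|\le f\sigma_{k+1},\qquad \|R_k^{-1}F_k\|\le f+\eta f^2,\qquad \tan\phi_k\le\eta\tan\theta_k.$$

*The last inequality is an equality when $\sigma_1=\sigma_k$ and $\sigma_{k+1}=\sigma_n$.*

*(b) If $\sigma_{\min}(R_k)\ge\sigma_k/f$, $\|R_k^{-1}F_k\|\le f$ and $\eta\le1/(4f)$, then $\sec\theta_k\le3f$.*

*Proof.* If $z=V\binom xy$ is orthogonal to $\mathcal R(W_k)$, then

$$\|R_kx+F_ky\|^2+\|G_ky\|^2=\|Az\|^2\le\sigma_{k+1}^2\|z\|^2. \tag{5}$$

The first bound in (a) follows from $\|AV_kx\|\ge\sigma_k\|W_k^TV_kx\|$. Every $y$ occurs in some $z$ as above with $\|z\|\le f\|y\|$. Hence (5) gives the second bound. It gives the third when combined with

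$$R_k^{-1}F_ky=R_k^{-1}(R_kx+F_ky)-x. \tag{6}$$

In the basis $W$, the space $\mathcal R(V_k)$ is the graph of a matrix $K$ with $\|K\|=\tan\theta_k$. In the basis $\hat U$, its image under $A$ is the graph of

$$\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)\,K\,\operatorname{diag}(\sigma_1,\dots,\sigma_k)^{-1}.$$

This proves the remaining assertions of (a).

For (b), take $\|z\|=1$. By (5) and (6), $\|x\|\le f\|y\|+1/4$. Therefore $1\le\|x\|+\|y\|\le2f\|y\|+1/4$, and $\|y\|\ge1/(3f)$. ∎

Next we reduce the short products of rotations to a finite set, as in [11].

**Lemma 2.2.** *Let $1\le f\le n$, and let $N\le n^2$ be a nonnegative integer. There is a set $\mathcal J$ of at most $n^{7N}$ orthogonal matrices with the following property. Every $V$ of length at most $N$ satisfies $\|V-J\Pi\|\le1/(2f)$ for some $J\in\mathcal J$ and some signed permutation $\Pi$. In particular, whenever $V$ has $\sec\theta_k\le f$, the matrix $J\Pi$ has $\sec\theta_k\le2f$.*

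*Proof.* The case $N=0$ is trivial. Conjugation by a signed permutation takes plane rotations to plane rotations. So $V=J_1\cdots J_N\Pi$, where some of the rotations $J_i$ may be the identity.

Round each angle to a grid of $\lceil2\pi fN\rceil$ equally spaced values. Each factor moves by at most $1/(2fN)$, and the product by at most $1/(2f)$. There are at most $\frac12n^2(2\pi n^3+1)\le n^7$ choices for each rounded factor. Finally, $\cos\theta_k$ changes by at most $\|V-J\Pi\|$. ∎

### 2.1. Lower Bounds for All Ranks

Put $Q=W^TV$, so that $\sec\theta_k=\|(Q^{(k)})^{-1}\|$. For Haar distributed $Q$, these numbers are strongly dependent. We extract from them two other sequences, one that can be exposed column by column and one that can be exposed row by row.

Suppose every $Q^{(k)}$ is nonsingular. Let $a_k$ be a unit vector in $\operatorname{span}(e_1,\dots,e_k)$ orthogonal to the first $k-1$ columns of $Q$. Let $b_k$ be a unit vector in the same space orthogonal to the first $k-1$ rows. Both are unique up to sign. Define

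$$\alpha_k=|a_k^TQe_k|,\qquad \beta_k=|e_k^TQb_k|,\qquad 1\le k\le n.$$

**Lemma 2.3.** *If $Q$ is orthogonal and $\|(Q^{(k)})^{-1}\|\le f$ for $1\le k\le n$, then*

$$\prod_{k=1}^n\alpha_k\beta_k\ge(2f)^{-n}.$$

*Proof.* Write

$$Q^{(k)}=\begin{bmatrix}B&x\\y^T&z\end{bmatrix},\qquad \pi_k=z-y^TB^{-1}x,\qquad a=\begin{bmatrix}-B^{-T}y\\1\end{bmatrix},\qquad b=\begin{bmatrix}-B^{-1}x\\1\end{bmatrix},$$

where $B=Q^{(k-1)}$. For $k=1$ this means $a=b=1$ and $\pi_1=z$.

We have $a^TQ^{(k)}=\pi_ke_k^T$ and $Q^{(k)}b=\pi_ke_k$. Hence $\alpha_k=|\pi_k|/\|a\|$ and $\beta_k=|\pi_k|/\|b\|$. The bordering formula

$$(Q^{(k)})^{-1}=\begin{bmatrix}B^{-1}&0\\0&0\end{bmatrix}+\frac{ba^T}{\pi_k}$$

shows that $\|a\|\|b\|/|\pi_k|\le2f$. Thus $\alpha_k\beta_k\ge|\pi_k|/(2f)$. The product of the pivots $\pi_k$ is $\det Q=\pm1$, and the result follows. ∎

**Theorem 2.4 (Leading Submatrices of a Haar Matrix).** *Let $Q$ be a Haar orthogonal matrix of order $n$ and let $f\ge1$. The probability $P(n,f)$ that $\|(Q^{(k)})^{-1}\|\le f$ for all $k$ satisfies*

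$$P(n,f)\le2^{n/2+1}\exp\left(-\frac{n^2}{8ef}\right).$$

*Proof.* Almost surely all $Q^{(k)}$ are nonsingular. On the event in question, Lemma 2.3 shows that $\prod\alpha_k^2$ or $\prod\beta_k^2$ is at least $(2f)^{-n}$. Transposition preserves Haar measure and exchanges the two products, so it suffices to treat the first and double the bound.

Put $d_k=n-k+1$. If $\prod\alpha_k^2\ge(2f)^{-n}$, the arithmetic-geometric mean inequality gives

$$\sum_{k=1}^nd_k\alpha_k^2\ge\frac{n\,(n!)^{1/n}}{2f}\ge\frac{n^2}{2ef}. \tag{7}$$

Condition on the first $k-1$ columns of $Q$. They determine $\pm a_k$, which lies in their orthogonal complement. Column $k$ is uniform on the unit sphere of that complement. So $\alpha_k$ is conditionally distributed as $|\xi_1|$, where $\xi$ is uniform on the unit sphere of $\mathbb R^{d_k}$.

Write a standard Gaussian vector in $\mathbb R^{d_k}$ as $g=\|g\|\xi$, with independent factors. Jensen's inequality, applied to $\|g\|^2$, gives

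$$\mathbb E\exp(d_k\xi_1^2/4)\le\mathbb E\exp(g_1^2/4)=\sqrt2.$$

Successive conditioning yields $\mathbb E\exp(\frac14\sum d_k\alpha_k^2)\le2^{n/2}$. By Markov's inequality, (7) has probability at most $2^{n/2}\exp(-n^2/(8ef))$. ∎

**Theorem 2.5 (Lower Bound for All Ranks).** *Let $1\le f\le n/(300\log n)$, and let $W$ be Haar distributed. With probability at least $1-\exp(-n^2/(120f))$, every orthogonal $V$ with $\sec\theta_k\le f$ for all $k<n$ has length greater than $n^2/(1000f\log n)$.*

*Proof.* Apply Lemma 2.2 with $N=\lfloor n^2/(1000f\log n)\rfloor$. The signs in $\Pi$ do not affect the angles, so there are at most $n!\,n^{7N}$ matrices $J\Pi$ to consider. For each of them, $W^TJ\Pi$ is Haar distributed.

Since $n!\,2^{n/2+1}\le n^{2n}$ and $16e<44$, the probability that some $V$ of length at most $N$ succeeds is at most

$$n!\,n^{7N}P(n,2f)\le\exp\left[\left(\frac1{150}+\frac7{1000}-\frac1{44}\right)\frac{n^2}f\right]\le\exp\left(-\frac{n^2}{120f}\right).\qquad∎$$

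### 2.2. Lower Bounds for One Rank

At one rank, the required probability follows from a classical density.

**Theorem 2.6 (Lower Bound for One Rank).** *Let $p=\min(k,n-k)$ and $1\le f^2\le n/(48\log(en/p))$, and let $W$ be Haar distributed. With probability at least $1-\exp(-k(n-k)/(24f^2))$, every orthogonal $V$ with $\sec\theta_k\le f$ has length greater than $k(n-k)/(168f^2\log n)$.*

*Proof.* For fixed $V$, the squared sines of the $p$ nontrivial principal angles have density proportional to

$$\prod_{i<j}|x_i-x_j|\ \prod_ix_i^{(n-2p-1)/2}(1-x_i)^{-1/2}$$

on $[0,1]^p$; see [1, 17]. For $0<\delta<1$, substitute $x_i=\delta^2y_i$ and use $1-\delta^2y_i\ge1-y_i$. This gives

$$\Pr(\sin\theta_k\le\delta)\le\delta^{k(n-k)}.$$

With $H=k(n-k)/f^2$, it follows that $\Pr(\sec\theta_k\le2f)\le e^{-H/8}$.

Apply Lemma 2.2 with $N=\lfloor H/(168\log n)\rfloor$. The first $k$ columns of the matrices $J\Pi$ span at most $\binom nkn^{7N}$ different subspaces. We have $7N\log n\le H/24$. Since $k(n-k)\ge pn/2$, we also have $\log\binom nk\le p\log(en/p)\le H/24$. A union bound gives failure probability at most $e^{-H/24}$. ∎

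## 3. Constructions

We now build short right factors from a given $W$.

### 3.1. A Right Factor for All Ranks

The construction has three steps.

1. Order the rows of $W$ so that each $W^{(k)}$ has only $O(n/f)$ singular values of size $O(1/f)$.
2. Find one subspace of dimension $O(n/f)$ that covers these weak directions at every rank.
3. Choose nested subspaces of the correct dimensions inside the enlarged coordinate spaces.

The first step uses volume sampling; compare [9]. By the Cauchy–Binet formula,

$$\mu_k(S)=(\det W(S,1{:}k))^2$$

is a probability distribution on the $k$-element subsets of $\{1,\dots,n\}$. It depends only on $\mathcal R(W_k)$. Lyons [16, §6] proved that if one subspace is contained in another, then its distribution is stochastically dominated by that of the other. By Strassen's theorem [22], $\mu_k$ and $\mu_{k+1}$ can therefore be coupled so that the first set lies in the second. Joining these couplings gives a random chain

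$$S_1\subset S_2\subset\dots\subset S_n,\qquad S_k\sim\mu_k. \tag{8}$$

**Lemma 3.1.** *Let $0<c\le1$ with $cn\ge\log n$, and put $s=\lceil5cn\rceil$. The rows of $W$ can be ordered so that, for every $k<n$, the singular values $\tau_1,\dots,\tau_k$ of $W^{(k)}$ are positive and satisfy*

$$\sum_{i=1}^k\min(1,c^2/\tau_i^2)\le s. \tag{9}$$

*Proof.* Let $B_S=W(S,1{:}k)$. Expand $\det(B_SB_S^T+c^2I)$ in principal minors of the projector $W_kW_k^T$. The principal minors of order $k-j$ of this projector sum to $\binom kj$. Each index set of size $k-j$ lies in $\binom{n-k+j}j$ sets of size $k$. Therefore

$$\sum_{|S|=k}\det(B_S^TB_S+c^2I)=\sum_{j=0}^kc^{2j}\binom kj\binom{n-k+j}j\le\sum_{j\ge0}\frac{(cn)^{2j}}{(j!)^2}\le e^{2cn}. \tag{10}$$

Order the rows according to (8). Every $W^{(k)}$ is then nonsingular almost surely, and (10) gives

$$\mathbb E\prod_{i=1}^k(1+c^2/\tau_i^2)=\sum_{\mu_k(S)>0}\det(B_S^TB_S+c^2I)\le e^{2cn}.$$

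Sum over $k$. For some outcome, all these products are at most $ne^{2cn}\le e^{3cn}$. Now (9) follows from $\min(1,x)\le\log(1+x)/\log2$. ∎

Gaussian corrections of low rank are a known remedy for a few small singular values [18]. Here one correction must serve every $k$. We use two standard estimates for an $n\times t$ standard Gaussian matrix $\Omega$; see [7, Theorem II.13] and [14, Propositions 10.1 and 10.3]. Let $X$ and $Z$ be fixed matrices with $n$ rows, where $X$ has $j\le t$ orthonormal columns. For $u>0$, each of the inequalities

$$\sigma_{\min}(\Omega^TX)\ge\sqrt t-\sqrt j-u,\qquad \|\Omega^TZ\|\le\|Z\|_F+(\sqrt t+u)\|Z\| \tag{11}$$

fails with probability at most $e^{-u^2/2}$.

**Lemma 3.2.** *Let $c$, $s$ and the row order be as in Lemma 3.1, and suppose $t=9s\le n$. There is an $n\times t$ matrix $\Omega$ such that the spaces*

$$\mathcal X_k=\mathcal R(\Omega)+\operatorname{span}(e_1,\dots,e_k)$$

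*satisfy $\|P_{\mathcal X_k}W_kx\|\ge(c/8)\|x\|$ for all $k<n$ and $x\in\mathbb R^k$.*

*Proof.* Fix $k$, and let $q_i$ be the right singular vectors of $W^{(k)}$. Let $X$ have the columns $W_kq_i$ with $\tau_i\le c$. Let $Z$ have the columns $(c/\tau_i)W_kq_i$ with $\tau_i>c$. By (9), $X$ has at most $s$ columns, $\|Z\|\le1$ and $\|Z\|_F^2\le s$.

Take $\Omega$ Gaussian, and apply (11) with $u=\sqrt s$ to $X$, to $Z$ and to the identity. This gives

$$\sigma_{\min}(\Omega^TX)\ge\sqrt s,\qquad \|\Omega^TZ\|\le5\sqrt s,\qquad \|\Omega\|\le3\sqrt n, \tag{12}$$

where a condition on an empty matrix is omitted. Over all $k$ there are fewer than $2n$ conditions. Each fails with probability at most $e^{-s/2}\le n^{-5/2}$, so some $\Omega$ satisfies all of them.

Let $\rho=\|P_{\mathcal X_k}W_kx\|$. Split $x=x'+x''$ along the $q_i$ with $\tau_i\le c$ and $\tau_i>c$, respectively. Then $\|W^{(k)}x''\|\le\|W^{(k)}x\|\le\rho$. Hence $\|x''\|\le\rho/c$, and $W_kx''=Zy$ for some $y$ with $\|y\|\le\rho/c$. Also $\|\Omega^TW_kx\|\le\|\Omega\|\rho$. By (12),

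$$\sqrt s\,\|x'\|\le\|\Omega^TW_kx'\|\le3\sqrt n\,\rho+5\sqrt s\,\rho/c.$$

Since $3\sqrt{n/s}\le2/c$, we obtain $\|x'\|\le7\rho/c$ and $\|x\|\le8\rho/c$. ∎

The next lemma removes the excess dimensions with no loss of accuracy. Describing good subspaces by an indefinite form is the idea behind van der Veen's Schur method [24]. We apply it to an increasing sequence of forms.

**Lemma 3.3.** *Let $\gamma>0$, and let $\mathcal X_1\subseteq\dots\subseteq\mathcal X_{n-1}$ be subspaces with $\sigma_{\min}(P_{\mathcal X_k}W_k)>\gamma$ for every $k<n$. There is an orthogonal $V$ such that $\mathcal R(V_k)\subseteq\mathcal X_k$ and $\cos\theta_k>\gamma$ for every $k<n$.*

*Proof.* Consider the quadratic forms

$$h_k(v)=\|W_k^Tv\|^2-\gamma^2\|v\|^2.$$

The condition $\cos\theta_k>\gamma$ says that $h_k$ is positive definite on $\mathcal R(V_k)$. By hypothesis, the restriction of $h_k$ to $\mathcal X_k$ has $k$ positive eigenvalues.

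Suppose $V_{k-1}$ has been chosen, starting from the empty matrix. Its range lies in $\mathcal X_k$, and $h_k$ is positive definite on that range because $h_k\ge h_{k-1}$. By Sylvester's law of inertia, the $h_k$-orthogonal complement of $\mathcal R(V_{k-1})$ in $\mathcal X_k$ contains a vector $v$ with $h_k(v)>0$. Then $h_k$ is positive definite on $\mathcal R([V_{k-1}\ v])$. Orthonormalize $v$ against $V_{k-1}$ to obtain column $k$. After $n-1$ steps, complete $V$ to an orthogonal matrix. ∎

**Theorem 3.4 (Upper Bound for All Ranks).** *If $1\le f\le n/\log n$, then $N_*(n,f)\le828n^2/f$.*

*Proof.* If $f<414$, take $V=W$, which has length at most $n(n-1)/2$.

Otherwise put $c=9/f$. Then $cn\ge\log n$, $s\le46n/f$ and $t=9s\le414n/f\le n$. Permuting the rows of $W$ and $V$ together changes neither angles nor length, so we may use the order of Lemma 3.1. Lemmas 3.2 and 3.3, with $\gamma=1/f<c/8$, give an orthogonal $V$ such that

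$$\sec\theta_k<f,\qquad \mathcal R(V_k)\subseteq\mathcal R(\Omega)+\operatorname{span}(e_1,\dots,e_k)\qquad(k<n). \tag{13}$$

It remains to factor $V$. Reduce $\Omega$ to upper triangular form by $t$ sweeps of rotations in adjacent planes, each sweep clearing one column from the bottom upward. Each sweep is an upper Hessenberg matrix. Their product $T$ therefore has lower bandwidth at most $t$, and it contains at most $nt$ rotations.

The matrix $T\Omega$ vanishes below row $t$. By (13), the orthogonal matrix $TV$ also has lower bandwidth at most $t$. Eliminating its subdiagonal entries column by column takes at most $t$ rotations per column and leaves a diagonal matrix of signs. Hence $V$ has length at most $2nt\le828n^2/f$. ∎

After the initial permutation, all rotations in this proof act in adjacent planes, as they do in Stewart's algorithm. Theorem 2.5 allows arbitrary planes.

### 3.2. A Right Factor for One Rank

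At one rank it is possible to leave most columns alone and rotate only a small group. We use two selection results. The first is due to Cohen, Nelson and Woodruff [6], and extends the sparsification theorem of [3].

> If $t\ge1$, $\|M\|\le1$ and $\|M\|_F^2\le t$, there is a nonnegative diagonal matrix $D$ with at most $C_0t$ nonzero entries such that $\|M^TDM-M^TM\|\le1/6$.

The second is restricted invertibility. The proof below is the barrier argument of Spielman and Srivastava [20]. We include it because we also need the Frobenius bound contained in its invariant.

**Lemma 3.5.** *Let $1\le s<k$ and $\lambda=2\sqrt{kn}/s$. Some $k-s$ rows of $W_k$ form a matrix $B$ of full row rank with $\|B^\dagger\|\le\lambda$ and $\|B^\dagger\|_F^2\le s\lambda^2$.*

*Proof.* Denote the rows by $x_i^T$, so that $\sum x_ix_i^T=I$. Put

$$\Delta=\frac s{2kn},\qquad b_r=\frac{k\Delta}{1+n\Delta}-r\Delta.$$

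Then $b_r\le(k-r)\Delta$ and $b_{k-s}\ge s\Delta-kn\Delta^2=\lambda^{-2}$.

Let $E$ be the sum of $x_ix_i^T$ over the first $r$ selected rows. We maintain that $E$ has $r$ eigenvalues greater than $b_r$, that its other eigenvalues vanish, and that

$$\operatorname{tr}(E-b_rI)^{-1}\le-n-1/\Delta. \tag{14}$$

This holds for $r=0$. For $r<k-s$, write $b=b_r$, $b'=b_{r+1}$ and $K=(E-b'I)^{-1}$. Set

$$d=\operatorname{tr}(E-bI)^{-1}-\operatorname{tr}K=\Delta\operatorname{tr}\big[(E-bI)^{-1}K\big]\ge\frac{(k-r)\Delta}{bb'}.$$

Comparing eigenvalue by eigenvalue, and using $b\le(k-r)\Delta$, we find

$$\operatorname{tr}K^2-\frac d\Delta\le\frac{(k-r)\Delta}{b\,b'^2}\le d^2.$$

With (14), this gives $\operatorname{tr}K^2\le d(-n-\operatorname{tr}K)$. Hence some row $x^T$ satisfies

$$x^TK^2x\le d(-1-x^TKx). \tag{15}$$

In particular $x\ne0$ and $1+x^TKx<0$. Adding $xx^T$ to $E$ thus changes the sign of $\det(E-b'I)$, so exactly one more eigenvalue exceeds $b'$. The rank increases, so the row is new. The Sherman–Morrison formula and (15) show that (14) is preserved.

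At $r=k-s$, the nonzero eigenvalues of $E=B^TB$ exceed $b_{k-s}$. By (14), the sum of their reciprocals is at most $s/b_{k-s}$. ∎

**Theorem 3.6 (Upper Bound for One Rank).** *Let $p=\min(k,n-k)$ and $1\le f\le\sqrt{pn}$. Then $N_k(n,f)\le Ck(n-k)/f^2$.*

*Proof.* Passing to orthogonal complements, we may assume $k\le n/2$. A Givens QR factorization of $W_k$ gives $\theta_k=0$ with at most $kn$ rotations, which settles $f<4$. For $f\ge4$, put

$$s=\min\big(k,\lceil16\sqrt{kn}/f\rceil\big),\qquad t=\max\big(s,\lceil12n/f^2\rceil\big)\le n.$$

Choose $B$ by Lemma 3.5. If $s=k$, take $B$ empty and omit all terms involving $B^\dagger$, $Z$ or $\lambda$ below. Let $B'$ consist of the remaining rows of $W_k$, and let the columns of $E$ be an orthonormal basis of the nullspace of $B$. Define

$$X=B'E,\qquad Z=\lambda^{-1}B'B^\dagger,\qquad M=\tfrac1{\sqrt3}\big[\,X\ \ Z\ \ \sqrt{t/n}\,I\,\big].$$

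Then $X^TX=I_s$, $\|Z\|\le1$ and $\|Z\|_F^2\le s$. So $\|M\|\le1$ and $\|M\|_F^2\le t$. Take $D$ from the theorem of [6]. The blocks of $M^TDM$ give

$$X^TDX\succeq\tfrac12I,\qquad \|X^TDZ\|\le\tfrac32,\qquad \|D\|\le\frac{3n}{2t}.$$

Consequently $Y=DX(X^TDX)^{-1}$ has at most $C_0t$ nonzero rows and satisfies

$$Y^TX=I,\qquad \|Y^TZ\|\le3,\qquad \|Y\|^2\le3n/t.$$

Let $\mathcal V$ be spanned by the coordinate vectors of the rows in $B$ and by the columns of $Y$, placed in the remaining coordinates. It has dimension $k$. For $x\in\mathbb R^k$, put $\rho=\|P_{\mathcal V}W_kx\|$ and write $x=B^\dagger y+Ez$ with $y=Bx$. Then $\|y\|\le\rho$, and

$$\|z+\lambda Y^TZy\|=\|Y^TB'x\|\le\|Y\|\rho.$$

It follows that $\|x\|\le(4\lambda+\sqrt{3n/t})\rho\le f\rho$. So $\sec\theta_k\le f$ whenever $\mathcal R(V_k)=\mathcal V$.

A Givens QR factorization of the nonzero rows of $Y$, together with a permutation, produces such a $V$ of length at most $C_0st$. Since $f\le\sqrt{kn}$, we have $s\le17\sqrt{kn}/f$. Hence

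$$st\le2s^2+12kn/f^2\le590\,kn/f^2\le1180\,k(n-k)/f^2.\qquad∎$$

## 4. Rank Revealing QR Factorizations and Other Fixed Families

The RRQR bound for the range error discussed in [10] is proportional to $\sigma_{k+1}/\sigma_k$. We can now say how a gap and rotations substitute for each other.

**Corollary 4.1.** *Let $0<\eta<1$ and $\varepsilon>0$. The least length that suffices to obtain $\tan\phi_k\le\varepsilon$ for every $A$ with $\sigma_k>0$ and $\sigma_{k+1}\le\eta\sigma_k$ is*

$$N_k\big(n,\sqrt{1+\varepsilon^2/\eta^2}\,\big).$$

*Proof.* Sufficiency follows from Lemma 2.1(a). For necessity, take any $W$, with $k$ singular values equal to $1$ and the rest equal to $\eta$. If $\theta_k=\pi/2$, then $\phi_k=\pi/2$. Otherwise $\tan\phi_k=\eta\tan\theta_k$. ∎

In the range of (4), the cost is therefore $k(n-k)\eta^2/(\eta^2+\varepsilon^2)$, within a factor of order $\log n$.

The lower bound for all ranks can be stated in terms of $R$ and the singular values alone. The two conditions below are among those used for strong rank revealing URV decompositions in [2]. The norm on $R_k^{-1}F_k$ is the 2-norm, rather than the entrywise bound of [13].

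**Corollary 4.2.** *Let $1\le f\le n/(900\log n)$. There is a nonsingular matrix of order $n$ for which every URV decomposition with*

$$\sigma_{\min}(R_k)\ge\sigma_k/f,\qquad \|R_k^{-1}F_k\|\le f\qquad\text{for all }k<n$$

*has a right factor of length greater than $n^2/(3000f\log n)$. In particular, no QR factorization with column pivoting meets these conditions.*

*Proof.* Choose $W$ by Theorem 2.5 with $3f$ in place of $f$. Set $\sigma_i=(4f)^{-i}$ and apply Lemma 2.1(b). ∎

Column pivoting chooses $V$ from a list of $n!$ matrices fixed in advance. One may ask whether another list would do better. Let $M_*(n,f)$ be the least size of a set of orthogonal matrices that contains, for every $W$, a member with $\sec\theta_k\le f$ for all $k<n$. Here our bounds match up to a constant factor in the exponent.

**Theorem 4.3 (Size of a Revealing Family).** *If $2\le f\le n/(300\log n)$, then*

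$$\exp(-2n^2/f)\le P(n,f)\le\exp\big(-n^2/(30f)\big). \tag{16}$$

*If also $f\ge4$, then*

$$\frac{n^2}{30f}\le\log M_*(n,f)\le\frac{5n^2}f. \tag{17}$$

*Proof.* The upper bound in (16) follows from Theorem 2.4 and the restriction on $f$.

For the lower bound, put $c=1/f$ and $\delta=\sqrt{1-c^2}$. Let $L$ be the strictly lower triangular part of a Haar matrix $Q$, and let $L_k=Q(k{+}1{:}n,1{:}k)$. Write

$$H_k=(Q^{(k)})^TQ^{(k)}=I-L_k^TL_k.$$

The event defining $P(n,f)$ is that $\|L_k\|\le\delta$ for all $k<n$.

We first find the density of $L$. Condition on the first $k-1$ columns of $Q$, and put $K=I-L'L'^T$ with $L'=Q(k{+}1{:}n,1{:}k{-}1)$. The subdiagonal part $y$ of column $k$ is distributed as $K^{1/2}\xi$, where $\xi$ consists of $n-k$ coordinates of a uniform unit vector in $\mathbb R^{n-k+1}$. The density of $\xi$ on the unit ball is proportional to $(1-\|\xi\|^2)^{-1/2}$. Up to a constant depending only on $n-k$, the density of $y$ is therefore

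$$(\det K)^{-1/2}(1-y^TK^{-1}y)^{-1/2}=\det(I-L_kL_k^T)^{-1/2},\qquad \|L_k\|<1.$$

This depends on the earlier columns only through $L$. So $L$ has density proportional to $\prod_{k<n}(\det H_k)^{-1/2}$ on the set where all $\|L_k\|<1$.

Rescale $L$ by $\delta$ in the integral for $P(n,f)$, and use $I-\delta^2L_k^TL_k\preceq H_k+c^2I$. This gives

$$P(n,f)\ge\delta^{n(n-1)/2}\ \mathbb E\prod_{k<n}\left(\frac{\det H_k}{\det(H_k+c^2I)}\right)^{1/2}. \tag{18}$$

The rows of $Q$ are exchangeable, so (10) and Jensen's inequality yield

$$\mathbb E\log\det(H_k+c^2I)\le2cn-\log\tbinom nk.$$

For $k\le n/2$, $\det H_k$ is distributed as a product of independent $\mathrm{Beta}(j/2,(n-k)/2)$ variables, $j=1,\dots,k$ [17, §3.3]. The digamma function satisfies $\log x-1/x\le\psi(x)\le\log x$, and hence

$$\mathbb E\log\det H_k=\sum_{j=1}^k\left[\psi\Big(\frac j2\Big)-\psi\Big(\frac{n-k+j}2\Big)\right]\ge-\log\tbinom nk-2(1+\log n).$$

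The final bound also holds for $k>n/2$, because complementary principal minors of an orthogonal matrix have equal modulus. Applying Jensen's inequality to (18), we obtain

$$\log P(n,f)\ge-\tfrac12c^2n^2-cn^2-n(1+\log n)\ge-2cn^2.$$

This proves (16).

Each member of a family serves a set of matrices $W$ of Haar measure $P(n,f)$. This gives the lower bound in (17).

For the upper bound, take a $1/f$-net of the orthogonal group in the 2-norm with at most $(3f)^{n^2}$ points. Draw $\lceil2n^2\log(3f)\,e^{4n^2/f}\rceil$ independent Haar matrices. By (16) with $f/2$ in place of $f$, and a union bound, there is an outcome in which every net point is served with factor $f/2$. Every $W$ then has a member of the family with $\cos\theta_k\ge2/f-1/f=1/f$ for all $k$. The logarithm of the size of this family is at most $5n^2/f$. ∎

A ULV decomposition of a square matrix is the transpose of a URV decomposition of its transpose. All of our results therefore apply to it, with rotations counted in the left factor and with the left and right subspaces exchanged.

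## 5. Conclusion

We have measured the advantage of two-sided orthogonal decompositions over RRQR by the number of rotations in the right factor. Within a factor of order $\log n$, and in the ranges of (3) and (4), the guarantee $\sec\theta_k\le f$ costs $k(n-k)/f^2$ rotations at one rank and $n^2/f$ rotations at all ranks. Knowing the rank in advance thus changes the exponent of $f$. The lower bounds hold for most singular vector matrices, however the rotations are chosen.

Three questions remain.

- We have not closed the factor $\log n$ in the rotation counts. Theorem 4.3 shows that it does not come from the probability estimate.
- Our constructions start from $W$, and the coupling (8) comes from an existence theorem. We do not give a fast algorithm that finds these factors from $A$.
- The lower bound for all ranks concerns subspaces, or the conditions of Corollary 4.2. Estimating only the singular values of a given matrix at all ranks may require fewer rotations.

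## References

[1] P.-A. Absil, A. Edelman and P. Koev, *On the largest principal angle between random subspaces*, Linear Algebra Appl., 414 (2006), pp. 288–294.

[2] G. Ballard, J. Demmel, I. Dumitriu and A. Rusciano, *A generalized randomized rank-revealing factorization*, arXiv:1909.06524, 2019.

[3] J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[4] C. Boutsidis, P. Drineas and M. Magdon-Ismail, *Near-optimal column-based matrix reconstruction*, SIAM J. Comput., 43 (2014), pp. 687–717.

[5] T. F. Chan, *Rank revealing QR factorizations*, Linear Algebra Appl., 88/89 (1987), pp. 67–82.

[6] M. B. Cohen, J. Nelson and D. P. Woodruff, *Optimal approximate matrix product in terms of stable rank*, Proc. ICALP, 2016; arXiv:1507.02268.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

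[8] J. Demmel, I. Dumitriu and O. Holtz, *Fast linear algebra is stable*, Numer. Math., 108 (2007), pp. 59–91.

[9] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[10] R. D. Fierro and J. R. Bunch, *Bounding the subspaces from rank revealing two-sided orthogonal decompositions*, UCLA CAM Report 92-51, 1992, revised 1994.

[11] T. Frerix and J. Bruna, *Approximating orthogonal matrices with effective Givens factorization*, Proc. ICML, 2019; arXiv:1905.05796.

[12] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[13] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[14] N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

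[15] Y. P. Hong and C.-T. Pan, *Rank-revealing QR factorizations and the singular value decomposition*, Math. Comp., 58 (1992), pp. 213–232.

[16] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[18] V. Y. Pan, D. Ivolgin, B. Murphy, R. E. Rosholt, Y. Tang and X. Yan, *Additive preconditioning for matrix computations*, Linear Algebra Appl., 432 (2010), pp. 1070–1089.

[19] R. Sengupta and M. Pautov, *On the submatrices with the best-bounded inverses*, arXiv:2604.05944, 2026.

[20] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math., 190 (2012), pp. 83–91.

[21] G. W. Stewart, *An updating algorithm for subspace tracking*, IEEE Trans. Signal Process., 40 (1992), pp. 1535–1541.

[22] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist., 36 (1965), pp. 423–439.

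[23] J. Urschel, *On the growth factor of random matrices*, arXiv:2610.06785, 2026.

[24] A.-J. van der Veen, *A Schur method for low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 139–160.
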